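\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}

\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\one}{\underline{1}}
\newcommand{\zero}{\underline{0}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{Worst starting states for ferromagnetic Metropolis and Gibbs samplers: a sharp factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotone Markov chain on the hypercube stays between the two copies started at the poles, all zeros and all ones. We ask whether the poles are the worst starting states in total variation. They need not be, even for the ferromagnetic Ising model. On a path of $n$ sites, with couplings and external fields of order $\log n$, the Metropolis and Gibbs samplers can have cutoff at time $\frac12\log n$ from the poles and at time $\log n$ from the worst state. This factor of two is the largest possible among finite-range ferromagnets on lattices, with interactions of any strength, that satisfy a slightly strengthened product condition. For radially symmetric ferromagnets we show, with no further assumption, that the poles are asymptotically worst. Finally, for a reversible monotone chain that updates many coordinates at once, the ratio can be of order $\log n$, the most that monotonicity allows.
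\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\pi$ be a positive distribution on $\mathcal X:=\{0,1\}^n$. Write $x^{i,0}$ and $x^{i,1}$ for the state $x$ with coordinate $i$ set to zero and to one, and let
$$
\theta_i(x):=\pi(x^{i,1})/\pi(x^{i,0}) .
$$
We call $\pi$ a \emph{ferromagnet} if every $\theta_i$ is nondecreasing in $x$. Examples are the Erd\H{o}s--R\'enyi random graph, where $\theta_i$ is constant, and Ising models with nonnegative couplings and arbitrary external fields.

We study two chains that are reversible for $\pi$. In both, coordinate $i$ turns from zero to one at rate $a_i(x):=F(\theta_i(x))$, and from one to zero at rate $b_i(x):=F(1/\theta_i(x))$. Here
$$
F(\theta)=\min(1,\theta)\quad\mbox{(Metropolis)}\qquad\mbox{or}\qquad F(\theta)=\frac{\theta}{1+\theta}\quad\mbox{(Gibbs)} .
$$
Time is continuous, and one unit corresponds to $n$ single-site updates. The word \emph{sampler} refers to either chain. Its transition kernel is $P_t$, and $\trel$ is the inverse of its spectral gap. The number of ones in $x$ is $S(x)$.

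The \emph{poles} are $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$. We compare the total variation distances
$$
d(t):=\max_{x\in\mathcal X}\|P_t(x,\cdot)-\pi\| \qquad\mbox{and}\qquad
d_\pm(t):=\max_{x\in\{\zero,\one\}}\|P_t(x,\cdot)-\pi\| .
$$
Let $\tmix(\varepsilon)$ and $t_\pm(\varepsilon)$ be the first times at which they are at most $\varepsilon$. A sequence of chains has \emph{cutoff} at $t_n$ if $\tmix(\varepsilon)/t_n\to1$ for every $\varepsilon\in(0,1)$. Cutoff \emph{from the poles} is defined in the same way with $t_\pm$. See \cite{LPW} for background.

The poles are singled out by the \emph{coordinate-wise coupling}. Give each site an up clock and a down clock. These are independent Poisson processes of rate one, and each ring carries an independent uniform mark in $[0,1]$. When the up clock of $i$ rings, set $x_i=1$ if the mark is at most $a_i(x)$. When the down clock rings, set $x_i=0$ if the mark is at most $b_i(x)$. For a ferromagnet this rule preserves the coordinate-wise order. So every copy of the chain stays between the copies $X^-_t$ and $X^+_t$ started at $\zero$ and $\one$, and
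\begin{equation}\label{coupling}
d(t)\le P(D_t\neq\emptyset),\qquad\mbox{where } D_t:=\{i: X^-_t(i)\ne X^+_t(i)\} .
\end{equation}
For each increasing event, one of the poles is therefore the worst starting state. But total variation involves all events, and the standard argument of Propp and Wilson \cite{PW} gives only
\begin{equation}\label{PW}
t_\pm(1/4)\le\tmix(1/4)\le \lceil\log_2(4n)\rceil\; t_\pm(1/4) .
\end{equation}
We want to know how much of this logarithm is really lost.

\section{The poles and the worst starting state}

Barta \cite{Barta} met this question in his coupling proof of the cutoff theorem of Diaconis and Ram \cite{DR} for the Erd\H{o}s--R\'enyi model. He left open whether a pole is a worst starting state, and hence whether the mixing time is determined by the one-dimensional chain $S(X_t)$. He used a two-dimensional projection instead, as Levin, Luczak and Peres \cite{LLP} had done for the Curie--Weiss model.

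In a number of models a sharp upper bound on the mixing time turns out to match the lower bound from a pole. These include the Curie--Weiss model at high temperature \cite{LLP,DLPcw}, the Ising model on the torus above the critical temperature \cite{LStorus}, and the Ising model on graphs of bounded degree at sufficiently high temperature \cite{LSuniv}. Yang and Sly \cite[Section 6]{YS} study the corresponding question for monochromatic states of the Potts model. We compare $\tmix$ with $t_\pm$ directly, without computing either.

For Barta's model the answer is exact and elementary. The kernel used in the proof is a Metropolis step, as in the Hecke algebra description of \cite{DR}.

\begin{prop}\label{ER}
Suppose that each $\theta_i$ is a constant in $(0,1]$. Then $\one$ maximizes $\|P_t(x,\cdot)-\pi\|$ for every $t$. The same holds for the discrete-time versions of the samplers, lazy or not.
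\end{prop}

\begin{proof}
Fix $x$. If $x_i=1$, let $K_i$ be the identity kernel on $\{0,1\}$. Otherwise let $K_i(1,0)=1$ and $K_i(0,1)=\theta_i$. Then $K:=\bigotimes_iK_i$ preserves $\pi$ and sends $\one$ to $x$. Any two kernels on $\{0,1\}$ with a common stationary distribution commute, so $K$ commutes with $P_t$. Hence $P_t(x,\cdot)-\pi=(P_t(\one,\cdot)-\pi)K$, and $K$ contracts total variation.
\end{proof}

Our first main result shows that this fails for interacting ferromagnets, already at leading order.

\begin{theorem}\label{lower}
For $n$ divisible by three there is a nearest-neighbor ferromagnetic Ising model on $\{1,\dots,n\}$, with couplings and external fields of size $O(\log n)$, for which both samplers satisfy $\trel=O(1)$ and, for every fixed $\varepsilon\in(0,1)$,
$$
t_\pm(\varepsilon)=\tfrac12\log n+O(\log\log n),\qquad \tmix(\varepsilon)=\log n+O(\log\log n) .
$$
\end{theorem}

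The second shows that two is the right constant. Suppose the sites are distinct points of $\mathbb Z^q$. We say that $\pi$ has \emph{range} $\rho$ if $\theta_i$ depends only on sites within $\ell^\infty$-distance $\rho$ of $i$.

\begin{theorem}\label{upper}
Fix $q,\rho\ge1$ and $\varepsilon\in(0,1/5)$. There is $n_0$ such that, for every ferromagnet of range $\rho$ on a set of $n\ge n_0$ points of $\mathbb Z^q$, both samplers satisfy
$$
\tmix(5\varepsilon)\le 2\,t_\pm(\varepsilon)+(2q+2)\,\trel\log t_\pm(\varepsilon) .
$$
In particular, $\tmix(5\varepsilon)\le(2+o(1))\,t_\pm(\varepsilon)$ along any sequence with
\begin{equation}\label{product}
\trel\log t_\pm(\varepsilon)=o\big(t_\pm(\varepsilon)\big) .
\end{equation}
\end{theorem}

No bound on the interactions is assumed, and no homogeneity or spatial mixing. Condition (\ref{product}) is stronger by a logarithm than $\trel=o(t_\pm)$, the product condition for the poles. The models of Theorem \ref{lower} satisfy it, so the constant two cannot be improved in any dimension.

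Barta's wider interest was in \emph{radially symmetric} distributions, for which $\pi(x)$ depends only on $S(x)$. Such a distribution is a ferromagnet exactly when $\log\pi$ is a convex function of $S$. The law of the chain started at a pole is then uniform on each level set of $S$, so $t_\pm$ is a mixing time of the birth and death chain $S(X_t)$. For these ferromagnets the reduction to one dimension is always valid.

\begin{theorem}\label{radial}
Fix $\varepsilon\in(0,1/7)$. For every radially symmetric ferromagnet on $n\ge3$ sites, both samplers satisfy
$$
\tmix(7\varepsilon)\le t_\pm(\varepsilon)+\log\trel+C_\varepsilon ,
$$
where $C_\varepsilon$ depends only on $\varepsilon$. The right side is $(1+o(1))\,t_\pm(\varepsilon)$ as $n\to\infty$, uniformly in $\pi$.
\end{theorem}

The convex function may be rough and may vary arbitrarily with $n$, so critical and low temperature models are included. Cutoff results for mean-field models such as \cite{LLP,DLPcw,CHK} concern specific or smooth Hamiltonians.

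\begin{corollary}
For any sequence of radially symmetric ferromagnets, either sampler has cutoff if and only if $\trel=o(\tmix(1/4))$.
\end{corollary}

\begin{proof}
Necessity holds for all reversible chains \cite[Chapter 18]{LPW}. Let $\tmix^S$ be the worst-case mixing time of $S(X_t)$. By Theorem \ref{radial},
$$
\tmix^S(\varepsilon)\le\tmix(\varepsilon)\le(1+o(1))\,\tmix^S(\varepsilon/7) .
$$
Thus $\tmix^S(1/4)$ and $\tmix(1/4)$ have the same order. The relaxation time of $S(X_t)$ is at most $\trel$. Ding, Lubetzky and Peres \cite{DLPbd} proved that continuous-time birth and death chains have cutoff whenever their relaxation time is of smaller order than their mixing time. The display transfers this cutoff to $(X_t)$.
\end{proof}

Our last result shows that monotonicity and reversibility alone cannot improve the order of (\ref{PW}).

\begin{theorem}\label{block}
For every $n$ there is a discrete-time chain on $\mathcal X$ that is monotone and reversible for a radially symmetric ferromagnet, and that satisfies $d_\pm(t)\le2^{-t}$ for all integers $t\ge0$. These chains have cutoff at $\frac14\log n$.
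\end{theorem}

The chains of Theorem \ref{block} change many coordinates in one step. We have not been able to decide whether $\tmix(1/4)/t_\pm(1/4)$ is bounded for the single-site samplers of all ferromagnets. Theorem \ref{lower} also leaves open the cases of zero external field and of bounded couplings.

\section{Lower bound}

We prove Theorem \ref{lower}. The model consists of independent blocks of three sites. From a pole, each block has a bias of about $e^{-t}$ on states that are common at equilibrium. Gaussian fluctuations hide this bias once $e^{-t}$ is below $n^{-1/2}$. Each block also has a state that is left at the same rate, but is so rare that a single surviving copy can be detected. With high probability the chains started at the poles do not visit it before they mix.

Let $n=3N$ be large, and put $p:=(\log n)^{-2}$ and $\eta:=n^{-3}$. Let $\pi$ be the product of $N$ copies of the distribution on $\{0,1\}^3$ proportional to
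$$
p^{\,u_1+u_2+u_3}\;\eta^{\,2u_2(1-u_1)+u_3(1-u_2)} .
$$
This is an Ising model on a path. The couplings are positive inside a block and zero between blocks. The odds at the three sites are
\begin{equation}\label{odds}
\theta_1=p\,\eta^{-2u_2},\qquad\theta_2=p\,\eta^{\,2(1-u_1)-u_3},\qquad\theta_3=p\,\eta^{\,1-u_2} .
\end{equation}
The blocks evolve independently. We will use $F(\theta)\le\min(1,\theta)$ throughout.

\subsection{Starting from a pole}

Call the states $000,100,110,111$ \emph{regular}. By (\ref{odds}), a block leaves the regular states at total rate at most $2\eta/p$. The other four states have total stationary mass at most $4\eta$. Suppress the moves that leave the regular states. For $t\le\log n$, this changes $d_\pm(t)$ by at most
$$
2Nt\eta/p+4N\eta=o(1) .
$$

Each block is now a birth and death chain on four states, with up rate $cp$ and down rate $c$. Here $c=1$ for Metropolis and $c=1/(1+p)$ for Gibbs. The nonzero eigenvalues of minus its generator are $c\,(1+p-2\sqrt p\cos(j\pi/4))$ for $j=1,2,3$. So its gap is at least $1-2\sqrt p=1-2/\log n$. Its smallest stationary mass is at least $p^3/2$. From any regular state, its chi-square distance to equilibrium at a time $t\le\log n$ is therefore at most
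$$
\chi_t:=2e^4(\log n)^6e^{-2t} .
$$
The chi-square distance for $N$ blocks is at most $(1+\chi_t)^N-1$. It follows that
\begin{equation}\label{poleup}
d_\pm\big(\tfrac12\log n+4\log\log n\big)\to0 .
\end{equation}

For the other direction let $t:=\frac12\log n-\log\log n$, and return to the original chain. The third site of a block leaves $D_t$ at rate at most $1+p$, because $\theta_3\le p$. So it lies in $D_t$ with probability at least $e^{-(1+p)t}\ge(\log n)/(2\sqrt n)$.

Count the blocks whose third site is one. Under each of $P_t(\one,\cdot)$, $P_t(\zero,\cdot)$ and $\pi$, this count is binomial with variance at most $n$. The first two means differ by at least $\sqrt n(\log n)/6$. One of them therefore differs from the stationary mean by at least half that amount. Chebyshev's inequality gives
\begin{equation}\label{poledown}
d_\pm\big(\tfrac12\log n-\log\log n\big)\to1 .
\end{equation}

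\subsection{Starting from a periodic state}

Now start every block at $001$. In that state $\theta_1=p$ and $\theta_2=p\eta$, so the total jump rate is at most $1+2p$. At time $t:=\log n-\log\log n$, a given block has not yet moved with probability at least $e^{-(1+2p)t}\ge(\log n)/(2n)$. With probability tending to one, some block is therefore still at $001$. Under $\pi$ this event has probability at most $N\eta$. Hence
\begin{equation}\label{worstdown}
d(\log n-\log\log n)\to1 .
\end{equation}

Next we bound $\trel$. Consider one block during a unit of time. With a probability $c_0>0$ that does not depend on $n$, no up clock rings, and the down clocks ring once each, in the order $3,2,1$, with marks at most $1/2$. This takes $111$ to $000$, so it takes every state to $000$. The gap of a block is therefore at least $-\log(1-c_0)$. A product of independent blocks has the same gap, so $\trel=O(1)$.

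Theorem \ref{upper}, which is proved in the next section, and (\ref{poleup}) now give $\tmix(\varepsilon)\le\log n+O(\log\log n)$. Together with (\ref{poleup}), (\ref{poledown}) and (\ref{worstdown}), this proves Theorem \ref{lower}. \qed

\section{Upper bound}

We prove Theorem \ref{upper} in two stages. First, once the poles have mixed, the disagreement probabilities of the coupling become small in $\ell^2$, apart from an exceptional event. Second, running the coupling for a further period of the same length squares these probabilities, which makes them small in $\ell^1$.

The squaring argument goes back to Aizenman and Holley \cite{AH}. The sum of the squared magnetizations is also the quantity that locates the cutoff in \cite{LSuniv}.

\subsection{Burn-in}

The results of this subsection hold for every ferromagnet. Let $c_i$ be the stationary rate of flips from zero to one at site $i$. By reversibility,
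$$
c_i=E_\pi[(1-x_i)a_i]=E_\pi[x_ib_i]\le\min\{\pi(x_i=0),\pi(x_i=1)\}\le\tfrac12 .
$$
The Dirichlet form of $g(x)=\sum_iw_ix_i$ is $\sum_ic_iw_i^2$. So the Poincar\'e inequality gives
\begin{equation}\label{poincare}
\Var_\pi(g)\le\trel\sum_ic_iw_i^2\le\tfrac12\,\trel\sum_iw_i^2 .
\end{equation}
Taking $g=x_i$ in the first inequality also shows that $\trel\ge1/2$.

\begin{prop}\label{burnin}
Suppose $d_\pm(t)\le\varepsilon$. There is an event $G$ with $P(G)\ge1-2\varepsilon$, determined by the marked clocks up to time $t$ and by independent auxiliary variables, such that
\begin{equation}\label{count}
E\big[\,|D_t|\,\mathbf 1_G\big]\le2\sqrt{\Var_\pi(S)}
\end{equation}
and, for all $s\ge0$,
\begin{equation}\label{ell2}
\sum_iP(i\in D_{t+s},\,G)^2\le2\,\trel\,e^{-2s/\trel} .
\end{equation}
\end{prop}

\begin{proof}
Take an independent uniform variable $U$, and let
$$
G^+:=\big\{U\le\pi(X_t^+)/P_t(\one,X_t^+)\big\} .
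$$
Then $P(X^+_t=y,\,G^+)=\min\{P_t(\one,y),\pi(y)\}$, so $P(G^+)\ge1-\varepsilon$. Define $G^-$ in the same way from $X^-_t$, and let $G:=G^+\cap G^-$. For any function $g$ and either sign, the Markov property gives
$$
\Big|E\big[(g(X^\pm_{t+s})-E_\pi g)\mathbf 1_G\big]\Big|\le E_\pi|P_sg-E_\pi g|\le e^{-s/\trel}\sqrt{\Var_\pi(g)} .
$$
Write $m_i:=P(i\in D_{t+s},G)$. For $g=\sum_iw_ix_i$, subtracting the two expectations yields
$$
\sum_iw_im_i\le2e^{-s/\trel}\sqrt{\Var_\pi(g)} .
$$
The choice $w_i=1$, $s=0$ gives (\ref{count}). The choice $w_i=m_i$ and (\ref{poincare}) give (\ref{ell2}).
\end{proof}

\begin{prop}\label{apriori}
Fix $\varepsilon\in(0,1/2)$. Then $\trel\le t_\pm(\varepsilon)/\log\frac1{2\varepsilon}$. Moreover, $t_\pm(\varepsilon)\ge\frac15\log n$ for all $n$ larger than a constant depending only on $\varepsilon$.
\end{prop}

\begin{proof}
Put $t:=t_\pm(\varepsilon)$. If $g$ is increasing, then so is $P_tg$, and
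$$
P_tg(\one)-P_tg(\zero)\le2\varepsilon\,\big(g(\one)-g(\zero)\big) .
$$
Iterating from $g=S$ gives $d(kt)\le E|D_{kt}|\le n(2\varepsilon)^k$. This is the proof of (\ref{PW}). Since $d(u)\ge\frac12e^{-u/\trel}$ for all $u$, letting $k\to\infty$ proves the first claim.

Suppose that $t<\frac15\log n$. The sites at which neither clock has rung belong to $D_t$. Their number is binomial with mean $ne^{-2t}\ge n^{3/5}$. So the left side of (\ref{count}) is at least $(1-2\varepsilon-o(1))\,n^{3/5}/2$. By (\ref{poincare}) and the first claim, the right side is $O(\sqrt{n\log n})$. This is a contradiction for large $n$.
\end{proof}

\subsection{Coupling}

Join two sites if the odds at one depend on the value at the other. Let $\Delta$ be the largest degree of this graph, and let $V(r)$ be the largest size of a ball of radius $r$.

\begin{prop}\label{twoperiods}
Suppose $d_\pm(t)\le\varepsilon$. Let $s\ge0$ and $T:=t+s$. For every positive integer $r\ge11\Delta T$,
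$$
P(D_{2T}\ne\emptyset)\le4\varepsilon+2V(r)\,\trel\,e^{-2s/\trel}+n2^{-r} .
$$
\end{prop}

\begin{proof}
At time $T$, start two more copies of the chain from the poles, using the same clocks. Let $D'$ be the set on which they disagree at time $2T$. By monotonicity, $D_{2T}\subset D'$. Apply Proposition \ref{burnin} to each of the two periods, with independent auxiliary variables, and call the resulting events $G$ and $G'$. The pairs $(D_T,\mathbf 1_G)$ and $(D',\mathbf 1_{G'})$ are independent and have the same law. Put $m_i:=P(i\in D_T,G)$.

A site can enter the disagreement set only when one of its clocks rings and a neighbor already disagrees. Trace a site $i\in D_{2T}$ backwards in time. This gives a walk $i_0,i_1,\dots,i_k=i$ in the graph, possibly with $k=0$, such that $i_0\in D_T$ and clocks at $i_1,\dots,i_k$ ring at increasing times in $(T,2T]$.

The expected number of walks of $r$ steps with such a sequence of rings is at most
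$$
n\Delta^r\frac{(2T)^r}{r!}\le n\Big(\frac{2e\Delta T}{r}\Big)^{r}\le n2^{-r} .
$$
If there is no such walk and $D_{2T}\ne\emptyset$, then some $i\in D'$ lies within distance $r$ of some $j\in D_T$. By independence, the probability that this happens together with $G\cap G'$ is at most
$$
\sum_{{\rm dist}(i,j)\le r}m_im_j\le\sum_{{\rm dist}(i,j)\le r}\frac{m_i^2+m_j^2}{2}\le V(r)\sum_im_i^2 .
$$
Now use (\ref{ell2}) and $P(G\cap G')\ge1-4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Here $\Delta\le(2\rho+1)^q$ and $V(r)\le(2\rho r+1)^q$. Choose
$$
t:=t_\pm(\varepsilon),\qquad s:=(q+1)\,\trel\log t,\qquad r:=\lceil t^2\rceil .
$$
By Proposition \ref{apriori}, $t\ge\frac15\log n$ and $\trel=O(t)$. So $T=O(t\log t)$, and $r\ge11\Delta T$ for large $n$. Also $n2^{-r}\to0$, and
$$
V(r)\,\trel\,e^{-2s/\trel}=O\big(t^{2q}\cdot t\cdot t^{-2q-2}\big)=O(1/t) .
$$
All constants depend only on $q,\rho,\varepsilon$. For large $n$, Proposition \ref{twoperiods} and (\ref{coupling}) give $d(2T)\le5\varepsilon$.
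\end{proof}

\section{Radially symmetric ferromagnets}

We prove Theorem \ref{radial}. Waiting for coalescence would already lose a factor of two for the uniform distribution. Instead we condition on the path of $S_t:=S(X_t)$ and measure how much the chain remembers about the positions of its initial ones. We then bound this memory, path by path, by the size of $D_t$.

On level $k$, every zero flips at a common rate $a_k$ and every one at a common rate $b_k$. In this section the subscripts of $a$ and $b$ refer to levels. Put $a_n:=b_0:=1$. Then $a_k$ is nondecreasing and $b_k$ is nonincreasing. Since $F(\theta)+F(1/\theta)\ge1$, we have $a_k+b_{k+1}\ge1$ for $k<n$, and hence
\begin{equation}\label{speed}
a_k+b_k\ge1\qquad(0\le k\le n) .
\end{equation}
The projection $(S_t)$ has birth rates $\alpha_k:=(n-k)a_k$ and death rates $\beta_k:=kb_k$. Write $\pi_S$ for its stationary distribution, and let $\ell(k):=\min(k,n-k)$.

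\subsection{Properties of the projection}

The first fact rests on the unimodality of birth and death kernels, which is also used in \cite{DLPbd}. We include a proof.

\begin{prop}\label{projection}
From every starting state, $\|P(S_u\in\cdot)-\pi_S\|\le2d_\pm(u)$.
\end{prop}

\begin{proof}
Let $L$ be the generator of $(S_t)$, and let $K:=I+hL$ with $0<h\le1/(4n)$. Write $\nabla f(k):=f(k+1)-f(k)$. Then
$$
\nabla Kf(k)=(1-h\alpha_k-h\beta_{k+1})\nabla f(k)+h\alpha_{k+1}\nabla f(k+1)+h\beta_k\nabla f(k-1) .
$$
The first coefficient is at least $1/2$, and the other two lie in $[0,1/4]$. Suppose $f$ is unimodal with peak at $m$. Then $\nabla Kf(k)$ is nonnegative for $k\le m-2$ and nonpositive for $k\ge m+1$. If $0<m<n$, also $\nabla Kf(m-1)\ge\nabla Kf(m)$. So $K$ preserves unimodality, and by taking limits so does $e^{uL}$.

By reversibility, the density of $S_u$ with respect to $\pi_S$ is $e^{uL}\mathbf 1_{\{S_0\}}/\pi_S(S_0)$. The set on which it exceeds one is therefore an interval. This interval is the difference of two increasing events. By monotonicity, the probability of each is within $d_\pm(u)$ of its stationary value.
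\end{proof}

Now fix a starting state $x$ that is not a pole. Define $\Lambda_u$ as a product over the jumps of the projection up to time $u$. A jump from $k$ to $k+1$ contributes the factor $1-\frac1{n-k}$, and a jump from $k$ to $k-1$ contributes $1-\frac1k$.

\begin{prop}\label{labels}
Condition on $(S_v)_{v\le u}$. If this path visits $0$ or $n$, then $X_u$ is uniform on its level. Otherwise, the chi-square distance from the law of $X_u$ to the uniform distribution on its level is at most
$$
\exp\Big\{\frac{(n\Lambda_u)^2}{2\,\ell(S_u)}\Big\}-1 .
$$
\end{prop}

\begin{proof}
Given the path, an upward jump flips a uniformly chosen zero and a downward jump flips a uniformly chosen one. Such steps take uniform distributions to uniform distributions. This proves the first claim.

For the second we use the classical spectrum of these steps \cite{Delsarte,Proctor}. The functions on level $k$ split orthogonally into spaces $W_j$, $0\le j\le\ell(k)$, that are invariant under permutations of the sites. The space $W_0$ consists of the constants, and $\dim W_j=\binom nj-\binom n{j-1}$. Take densities and norms with respect to the uniform distribution on each level. A step between levels $k$ and $k+1$, in either direction, maps $W_j$ to the corresponding space on the new level (zero if there is none). It multiplies squared norms in $W_j$ by
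$$
\lambda_{k,j}:=\Big(1-\frac j{k+1}\Big)\Big(1-\frac j{n-k}\Big) .
$$
By Bernoulli's inequality, $\lambda_{k,j}\le\lambda_{k,1}^j$.

The component in $W_j$ of the density of a point mass has squared norm $\dim W_j\le n^j/j!$. Let $\lambda$ be the product of the numbers $\lambda_{k,1}$ over all jumps of the path. The chi-square distance is then at most $\sum_{j\ge1}(n\lambda)^j/j!=e^{n\lambda}-1$.

Put $v(k):=k(n-k)$. A jump from $k$ to $k'$ contributes to $\lambda$ the square of its contribution to $\Lambda_u$, multiplied by $v(k)/v(k')$. So $\lambda=\Lambda_u^2\,v(S_0)/v(S_u)$. Finally, $v(S_0)\le n^2/4$ and $v(S_u)\ge n\,\ell(S_u)/2$.
\end{proof}

\subsection{Comparison with the poles}

Run $X^-_t\le X_t\le X^+_t$ in the coordinate-wise coupling, and write $S^\pm_t:=S(X^\pm_t)$.

\begin{prop}\label{memory}
For $t,s\ge0$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,
$$
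n\Lambda_{t+s}\le\delta^{-2}e^{-s}\,(|D_t|+1) .
$$
\end{prop}

\begin{proof}
Define
$$
A_u:=\int_0^u(a_{S_v}+b_{S_v})\,dv,\qquad B_u:=\int_0^u(a_{S^-_v}+b_{S^+_v})\,dv .
$$
Monotonicity of the rates gives $A_t\ge B_t$. By (\ref{speed}), it follows that $A_{t+s}\ge B_t+s$.

On a level $0<k<n$, the process $\Lambda$ loses a fraction $1/(n-k)$ of its value at rate $(n-k)a_k$, and a fraction $1/k$ at rate $kb_k$. It vanishes once the chain hits a pole. So $\Lambda_ue^{A_u}$ is a martingale with mean one. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{first}
\Lambda_{t+s}\le\delta^{-1}e^{-s}e^{-B_t} .
\end{equation}

Let $N_u$ be the number of sites that have been in the disagreement set throughout $[0,u]$. Then $N_0=n$ and $N_u\le|D_u|$. Each of these sites is removed at rate $a_{S^-_u}+b_{S^+_u}$, and they are removed one at a time. For $N\ge1$ we have
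$$
N\Big(\frac1N-\frac1{N+1}\Big)=\frac1{N+1} .
$$
Hence $e^{-B_u}/(N_u+1)$ has no drift while $N_u\ge1$, and it is nonincreasing afterwards. It is thus a supermartingale started at $1/(n+1)$. With probability at least $1-\delta$ we get $ne^{-B_t}\le\delta^{-1}(N_t+1)$. Combine this with (\ref{first}).
\end{proof}

Let $\sigma^2:=\Var_\pi(S)$. By (\ref{count}), $|D_t|$ is at most of order $\sigma$ once the poles have mixed. It remains to compare $\sigma$ with $\sqrt{\ell(S)}$.

\begin{prop}\label{width}
Let $n\ge3$ and $\delta\in(0,1)$. Outside a set of $\pi_S$-probability at most $\delta$, every level $0<k<n$ satisfies
\begin{equation}\label{goodlevel}
\frac{2\sigma+1}{\sqrt{\ell(k)}}\le\frac{14\,\trel}{\sqrt\delta} .
\end{equation}
\end{prop}

\begin{proof}
Put $\mu:=E_\pi\ell(S)$. The stationary flow from level $k$ to level $k+1$ is at most both $(k+1)\pi_S(k+1)$ and $(n-k)\pi_S(k)$. Use the first bound when $k+1\le n/2$, in which case $k+1=\ell(k+1)$. Use the second otherwise, in which case $n-k\le2\ell(k)$. Summing over $k$ gives $\sum_ic_i\le3\mu$. So $\sigma^2\le3\trel\mu$ by (\ref{poincare}).

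Since $\ell$ is $1$-Lipschitz, $\ell(S)$ has variance at most $\sigma^2$. By Chebyshev's inequality, outside a set of probability at most $\delta$,
$$
\ell(k)\ge\frac{\sigma^2}{3\trel}-\frac{\sigma}{\sqrt\delta} .
$$
If $\sigma>6\trel/\sqrt\delta$, this gives $\sigma/\sqrt{\ell(k)}\le\sqrt{6\trel}\le6\trel$. Otherwise $\sigma/\sqrt{\ell(k)}\le6\trel/\sqrt\delta$, because $\ell(k)\ge1$. In both cases (\ref{goodlevel}) follows, since $1\le2\trel$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{radial}]
Set
$$
t:=t_\pm(\varepsilon),\qquad\delta:=\varepsilon/5,\qquad s:=\log(10\,\trel\,\delta^{-5}),\qquad u:=t+s .
$$
Fix a starting state $x$ that is not a pole. By (\ref{count}) and Markov's inequality, $|D_t|\le2\sigma/\delta$ except with probability $2\varepsilon+\delta$. The bound of Proposition \ref{memory} fails with probability at most $2\delta$. By Propositions \ref{projection} and \ref{width}, $S_u$ is an interior level violating (\ref{goodlevel}) with probability at most $2\varepsilon+\delta$.

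So, except with probability $4\varepsilon+4\delta$, either $S_u\in\{0,n\}$ or
$$
\frac{(n\Lambda_u)^2}{2\,\ell(S_u)}\le\frac{e^{-2s}(2\sigma+1)^2}{2\,\delta^6\,\ell(S_u)}\le98\,\trel^2\,\delta^{-7}e^{-2s}\le\delta^3 .
$$
In both cases, Proposition \ref{labels} shows that the conditional law of $X_u$ is within total variation distance $\frac12(e^{\delta^3}-1)^{1/2}\le\delta$ of the uniform distribution on its level.

Now average over the path of the projection. Since $\pi$ is uniform on each level, Proposition \ref{projection} gives
$$
\|P_u(x,\cdot)-\pi\|\le(4\varepsilon+4\delta)+\delta+2\varepsilon=7\varepsilon .
$$
This proves the inequality, with $C_\varepsilon=\log\big(10(5/\varepsilon)^5\big)$. The last assertion of the theorem follows from Proposition \ref{apriori}.
\end{proof}

\section{Updating many coordinates at once}

We prove Theorem \ref{block}. One step of the chain uses two independent uniform variables $U,V\in[0,1]$:
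\begin{itemize}
\item Keep each one of the current state $x$ independently with probability $U$, and call the result $z$.
\item Turn each zero of $z$ into a one, independently with probability $V$.
\end{itemize}
In the language of graphs, we intersect with one Erd\H{o}s--R\'enyi graph and then take the union with another. Both operations preserve order, so the chain is monotone.

It is a two-block Gibbs sampler for a conjugate family, of the kind studied by Diaconis, Khare and Saloff-Coste \cite{DKS}. To see this, let $(w_1,w_2,w_3)$ be uniform on the simplex. Given these weights, let the pairs $(z_i,x_i)$ be independent and equal to $(1,1)$, $(0,1)$, $(0,0)$ with probabilities $w_1,w_2,w_3$. The ratio $w_1/(w_1+w_2)$ is uniform and independent of $w_1+w_2$, and hence of $x$. Likewise $w_2/(w_2+w_3)$ is uniform and independent of $z$. So the two operations sample $z$ given $x$, and then $x$ given $z$.

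The chain is therefore reversible for the law of $x$, which is
$$
\pi(x)=\int_0^1p^{S(x)}(1-p)^{n-S(x)}\,2p\,dp .
$$
The odds between levels $k$ and $k+1$ are $(k+2)/(n-k)$. They increase with $k$, so $\pi$ is a ferromagnet.

Condition on the variables $(U_j,V_j)$ used in the successive steps. The coordinates then evolve independently. From a pole they are Bernoulli with a common parameter $p_t$, where $p_0\in\{0,1\}$ and
$$
p_t=V_t+(1-V_t)\,U_t\,p_{t-1} .
$$
The density $2p$ is stationary for this recursion, by the description above. Given $U_t$ and $p_{t-1}$, the variable $p_t$ is uniform on $(U_tp_{t-1},1)$. Its density at $y$, given only $p_{t-1}$, is thus at least $P(U_t<y)=y$. This is half the stationary density. By Doeblin's argument, the law of $p_t$ is within $2^{-t}$ of stationarity. Hence $d_\pm(t)\le2^{-t}$.

Now let $p_t$ be the solution with $p_0=0$. From a general state $x$, coordinate $i$ is conditionally Bernoulli with parameter
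$$
p_t+\Gamma_tx_i,\qquad\mbox{where }\Gamma_t:=\prod_{j=1}^tU_j(1-V_j) .
$$
The variable $-\log\Gamma_t$ is a sum of $2t$ independent standard exponentials. Let $t:=\lfloor c\log n\rfloor$ with $c>0$. Then $\sqrt n\,\Gamma_t$ tends in probability to infinity if $c<1/4$, and to zero if $c>1/4$.

Suppose $c<1/4$. Let $x$ equal one on the first $\lfloor n/2\rfloor$ sites and zero on the rest. Consider the difference between the averages of the coordinates over these two groups. Its conditional mean is $\Gamma_t$, and its conditional variance is $O(1/n)$. Under $\pi$ it has mean zero and variance $O(1/n)$. By Chebyshev's inequality, $d(t)\to1$.

Suppose $c>1/4$. For any $x$, the conditional chi-square distance from the law started at $x$ to the law started at $\zero$ is at most
$$
\Big(1+\frac{\Gamma_t^2}{p_t(1-p_t)}\Big)^n-1 .
$$
We have $p_t\ge V_t$ and $1-p_t\ge(1-V_t)(1-U_t)$. So this bound, which does not depend on $x$, tends to zero in probability. Averaging the conditional total variation distances and using $d_\pm(t)\le2^{-t}$ gives $d(t)\to0$. This proves Theorem \ref{block}. \qed

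\end{document}
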